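\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newcommand{\K}{\mathcal K}
\newcommand{\E}{\mathbb E}
\newcommand{\Reg}{\mathfrak R}
\newcommand{\eps}{\varepsilon}

\title{Rank-Adaptive Minimax Regret in Online Contract Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A principal repeatedly posts a bounded contract on $m$ outcomes and sees only the realized outcome. Ai, Simchi-Levi and Zhong showed that the minimax regret over $T$ rounds is $T^{m/(m+1)}$ up to logarithms. We show that $m$ can be replaced in this rate by the \emph{response rank}, the dimension of the span of the outcome laws that contracts induce, and that the rank need not be known. A single policy has regret $O_m(T^{r/(r+1)}(\log T)^{2/(r+1)})$ on every instance of rank at most $r$, simultaneously for all $2\le r\le m$. Each of these exponents is optimal, and no assumption is added to the model. If the agents' surplus is only within $\sigma$ of a rank-$r$ model, the bound grows by $O_m(T\sqrt\sigma)$, and the square root cannot be replaced by a higher power. The policy tests the rank at a coarse accuracy and then uses convexity of the surplus to guard cheaply against whatever the test has missed.
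\end{abstract}

\section{Introduction}

Performance records are often more detailed than the behavior behind them. A job may be done either well or badly and then be scored on a five-star scale. A supplier may choose among three production methods and then be graded in a dozen categories. The principal can attach a separate payment to every category, yet the agents can move the outcome distribution in only a few directions. A principal who is new to the market knows neither these directions nor how many there are.

For unrestricted bounded contracts on $m$ outcomes, \citet{ai2026} proved that the minimax regret is $\widetilde\Theta_m(T^{m/(m+1)})$. We strengthen their upper bound within the same model. Call the dimension of the span of the induced outcome laws the \emph{response rank}. It never exceeds $m$. We give one policy whose regret is $\widetilde O_m(T^{r/(r+1)})$ whenever the rank is at most $r$, for all $r\in\{2,\ldots,m\}$ at once. The case $r=m$ is their rate, and every smaller $r$ gives a polynomial improvement. In the five-star example the guarantee falls from $T^{5/6}$ to $T^{2/3}$, and the exponent stays at $2/3$ however finely the scale is divided.

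The paper makes three contributions. The first is this adaptive guarantee, whose exponent could not be lowered even if the rank were announced. The second is its exact tolerance to misspecification: the rank-$r$ rate persists while the instance is within order $T^{-2/(r+1)}$ of rank $r$, and no policy can tolerate polynomially more. The third is a limit on adaptation. A policy with the optimal worst-case exponent cannot improve that exponent on instances that merely have a simple optimal contract, even when the optimal contract pays nothing.

The upper bound starts from the agents' expected surplus, a convex function of the contract. At rank $r$ it is affine along a subspace of codimension $r-1$. Moving a contract along this subspace until it meets the payment bounds leaves at most $r-1$ payments strictly between zero and one. A learner who knew $r$ could therefore search near the $(r-1)$-dimensional faces of the cube and never estimate the subspace.

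An unknown rank is harder. Within the regret budget of rank $r$, we can test the surplus for rank $r$ at accuracy about $T^{-1/(r+1)}$. But a change of size $\eps^2$ in the surplus can change the optimal profit by $\eps$. Trusting the test would thus require the square of that accuracy, and an instance of higher rank may well pass it. We show that a mistaken acceptance is still useful. A convex function that is nearly affine along a long segment is much closer to affine along a short piece of it. Consequently, the directions that the test missed need only a coarse grid. For every possible true rank, searching this grid fits within the budget of the accepted rank.

\paragraph{Related work.}
Online contract design was introduced by \citet{ho2016}. \citet{zhu2023} gave the first bound for unrestricted instances, $\widetilde O(\sqrt m\,T^{1-1/(2m+1)})$, and \citet{ai2026} found the sharp exponent. The latter paper is the closest to ours. We take from it the use of stochastic-approximation simulators indexed by Minty coordinates \citep{minty1962} under a rested upper-confidence master. We also take the plan of its lower bound, which builds on \citet{zhu2023}.

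Exponents that do not involve $m$ are known under structure given to the learner in advance. \citet{bacchiocchi2024} obtain $\widetilde O(T^{4/5})$ for one type with a constant number of actions. \citet{chen2024} assume stochastic dominance and diminishing returns, and \citet{bernasconi2025} obtain $\widetilde O(T^{3/4})$ for scalar cost types with bounded density. \citet{poiani2026} prove a $\Theta(T^{2/3})$ rate for two actions with known outcome laws. Their reduction to the cheapest contract with a given payment gap is a rank-two precursor of our reduction to faces. Their result allows adversarial types and has constants free of $m$, so ours does not subsume it. To our knowledge, no earlier policy attains the rank-dependent rates or adapts to the rank.

In continuum-armed bandits, \citet{tyagi2013} study smooth rewards that depend on an unknown subspace of known dimension. Adapting to an unknown smoothness or dimension often has a polynomial price \citep{locatelli2018,hadiji2019,zhunowak2022}. Several other tools that we use are borrowed. Moving a contract toward the value vector is the robustification step of \citet{dutting2021}, also used by \citet{zhu2023}. Responses serve as subgradients in \citet{roth2016}, and nested models are tested in sequence in \citet{foster2019}. Our simulator analysis uses the telescoping argument of \citet{hazan2007}, and our unequal treatment of simulators follows the unbalanced indices of \citet{lattimore2015}.

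Sections~\ref{sec:model} and~\ref{sec:results} state the model and the results. Sections~\ref{sec:geometry}--\ref{sec:proof} establish the upper bound, and Section~\ref{sec:lower} treats the lower bounds. The appendices contain the remaining proofs.

\section{Model and Learning Objective}\label{sec:model}

We use the model of \citet{ai2026} without change. There are $m\ge2$ outcomes with known values $v\in[0,1]^m$. A contract is a point of $\K=[0,1]^m$, and $\Delta_m$ denotes the probability simplex.

\begin{assumption}[Fixed best responses]\label{ass:model}
Types $\theta$ are independent and identically distributed across rounds. Each action $a$ in the set $A_\theta$ has a law $p_{\theta,a}\in\Delta_m$ and a cost $c_{\theta,a}\in\mathbb R$. Facing $f\in\K$, type $\theta$ takes an action $a_\theta(f)$ that maximizes $p_{\theta,a}\cdot f-c_{\theta,a}$. This choice exists and does not depend on the history, and $(\theta,f)\mapsto p_{\theta,a_\theta(f)}$ is measurable.
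\end{assumption}

Put $P(f)=\E_\theta[p_{\theta,a_\theta(f)}]$. In round $t$ the principal posts $f_t$ and observes the outcome as a one-hot vector $X_t$ with conditional mean $P(f_t)$. She knows only $m$, $v$ and $T$. With $u(f)=P(f)\cdot(v-f)\in[-1,1]$ and $u^\star=\sup_{\K}u$, her regret is
\[
\Reg_T=Tu^\star-\E\sum_{t=1}^Tu(f_t).
\]

Let $U_\theta(f)=\max_a\{p_{\theta,a}\cdot f-c_{\theta,a}\}$. This function is convex and has the selected law as a subgradient, so $U_\theta(f)-U_\theta(0)=\int_0^1p_{\theta,a_\theta(tf)}\cdot f\,dt$. The \emph{surplus}
\[
\Phi(f)=\E_\theta[U_\theta(f)-U_\theta(0)]\in[0,1]
\]
is therefore well defined. It satisfies $\Phi(0)=0$ and
\begin{equation}\label{eq:subgrad}
\Phi(g)\ge\Phi(f)+P(f)\cdot(g-f)\qquad(f,g\in\K).
\end{equation}
In particular, $\Phi$ is convex and $1$-Lipschitz in $\ell_\infty$, and $(P(f)-P(g))\cdot(f-g)\ge0$.

\begin{definition}[Rank and distance to rank]
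The \emph{response rank} of an instance is $\dim\operatorname{span}\{P(f):f\in\K\}$. A \emph{rank-$r$ model} is a finite function $\Psi(f)=\sup_a\{q_a\cdot f-b_a\}$ on $\K$ whose slopes $q_a\in\Delta_m$ span a space of dimension at most $r$. Writing $\mathcal C_r$ for the set of these models, let
\[
\sigma_r=\inf_{\Psi\in\mathcal C_r}\|\Phi-\Psi\|_\infty .
\]
\end{definition}

Suppose that vectors $q(f)\in\Delta_m$, $f\in\K$, lie in a common subspace of dimension $r$. By~\eqref{eq:subgrad}, the model $\Psi(f)=\sup_g\{\Phi(g)+q(g)\cdot(f-g)\}$ shows that
\begin{equation}\label{eq:width}
\sigma_r\le\sup_{f\in\K}\|P(f)-q(f)\|_1 .
\end{equation}
Thus $\sigma_r=0$ when the response rank is at most $r$, and $\sigma_2\ge\cdots\ge\sigma_m=0$ on every instance.

The symbols $C_m$ and $c_m$ denote positive constants that depend only on $m$ and may vary between occurrences. A subscript $m$ on asymptotic notation hides such constants, and a tilde also hides powers of $\log T$.

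\section{Main Results}\label{sec:results}

The first theorem is the adaptive upper bound. The minimum over $r$ appears only in the guarantee, and the policy receives no information about it.

\begin{theorem}[Rank-adaptive upper bound]\label{thm:main}
Let $m\ge2$ and $T\ge2$. Algorithm~\ref{alg:master} uses only $m$, $v$ and $T$, and on every instance satisfying Assumption~\ref{ass:model},
\[
\Reg_T\le C_m\min_{2\le r\le m}\Big\{T^{\frac r{r+1}}(\log T)^{\frac2{r+1}}+T\sqrt{\sigma_r}\Big\}.
\]
In particular, for each $2\le r\le m$, its regret is $\widetilde O_m(T^{r/(r+1)})$ uniformly over instances of response rank at most $r$.
\end{theorem}

\begin{proof}[Proof sketch]
Ignore logarithms, write $\eps_r=T^{-1/(r+1)}$, and consider exact rank.
\begin{enumerate}
\item \emph{Testing.} Closeness of $\Phi$ to a rank-$r$ model can be checked on boundedly many sets of dimension $r-1$. At accuracy $\eps_r$ this takes $\eps_r^{-r}=T\eps_r$ rounds. The policy tests $r=2,3,\ldots$ until one is accepted.
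\item \emph{Rounding.} Suppose that $r$ is accepted and the true rank is $s=r+j$. Up to a loss of order $\eps_s$, it suffices to search contracts that have $r-1$ free payments, $j$ payments on a grid of mesh $\min\{1,\eps_s^2/\eps_r\}$, and all others in $\{0,1\}$.
\item \emph{Allocation.} When that mesh is below one, the search costs $(\eps_r/\eps_s^2)^j\eps_s^{-r}$, which equals
\[
T\eps_r\cdot T^{-j(j-1)/((r+1)(s+1))}\le T\eps_r .
\]
So the policy can afford to search for all $s\ge r$ together.
\end{enumerate}
The full argument is in Sections~\ref{sec:geometry}--\ref{sec:proof} and Appendices~\ref{app:conc}--\ref{app:master}.
\end{proof}

\begin{theorem}[Matching exponent and sharp tolerance]\label{thm:lower}
Let $2\le r\le m$, $T\ge1$ and $v=(1,\ldots,1,0)$. Every policy has $\Reg_T\ge c_mT^{r/(r+1)}$ on some single-type instance of response rank at most $r$. For each $\sigma\in(0,1]$, every policy also has
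\[
\Reg_T\ge c_m\,T^{\frac r{r+1}}\Big(\sigma T^{\frac2{r+1}}\Big)^{\frac{m-r}{2(m+1)}}
\]
on some single-type instance with $\sigma_r\le\sigma$.
\end{theorem}

The first claim also follows from the lower bound of \citet{ai2026} by adding outcomes that never occur. The second shows, for $r<m$, that the rank-$r$ rate is lost once $\sigma$ exceeds $T^{-2/(r+1)}$ by a power of $T$. Theorem~\ref{thm:main} keeps the rate up to that threshold. In particular, $\sqrt{\sigma_r}$ cannot be replaced by $\sigma_r^\gamma$ for any $\gamma>1/2$, as the choice $\sigma=T^{-1/(\gamma(r+1))}$ shows.

\begin{theorem}[No adaptation to simple optimal contracts]\label{thm:noadapt}
Let $m\ge2$, $T\ge1$, $B\ge1$ and $v=(1,\ldots,1,0)$. If a policy has regret at most $B$ on every instance in which the zero contract is optimal, then its regret is at least $c_mTB^{-1/m}$ on some instance.
\end{theorem}

\noindent\textbf{Why is the rank special?}
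By Theorem~\ref{thm:noadapt}, a policy with worst-case regret $\widetilde O_m(T^{m/(m+1)})$ has regret $\widetilde\Omega_m(T^{m/(m+1)})$ on some instance whose optimum is a vertex of the cube. Hence Theorem~\ref{thm:main} cannot be obtained from a black-box combination of policies that compete with faces of different dimensions. Low rank restricts the surplus on the whole cube, and convexity lets the learner verify an approximate form of this restriction from a small part of the cube.

\medskip
\noindent\textbf{Interpretation and scope.}
Low rank covers several familiar settings. If all types share $n$ outcome laws and have arbitrary private costs, the rank is at most $n$. If every law is a mixture of two fixed laws, as under the spanning condition of \citet{grossman1983}, it is at most two. If actions affect a hidden quality with $r$ levels, and the outcome is drawn from that quality through a fixed channel, it is at most $r$. The laws, costs and channel may all be unknown.

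As in \citet{ai2026}, our statements are for fixed $m$ and concern statistical rather than computational cost. The constant $C_m$ in our proof grows very quickly with $m$, and we have not tried to optimize it.

\section{Fibers and the Rounding of Contracts}\label{sec:geometry}

Because $u$ can jump, we work with a continuous substitute. For $\alpha\in(0,1]$, put
\[
f^\alpha=(1-\alpha)f+\alpha v\in\K,\qquad
u_\alpha(f)=\frac{\Phi(f^\alpha)-\Phi(f)}{\alpha}.
\]
The function $u_\alpha$ is $(2/\alpha)$-Lipschitz in $\ell_\infty$. Applying~\eqref{eq:subgrad} at $f$ and at $f^\alpha$ gives
\begin{equation}\label{eq:secant}
u(f)\le u_\alpha(f)\le P(f^\alpha)\cdot(v-f)\le1 .
\end{equation}
The first inequality says that $u_\alpha$ is a sufficient benchmark. The second will let the learner compete with it. We call a payment \emph{fractional} if it lies in $(0,1)$.

\begin{lemma}[Fibers of a model]\label{lem:fiber}
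Let $2\le r\le m$ and $\Psi\in\mathcal C_r$. There are $q\in\Delta_m$ and a subspace $N\subseteq\mathbb R^m$ of codimension $r-1$ with the following properties, where $(f+N)\cap\K$ is called the \emph{fiber} through $f\in\K$.
\begin{enumerate}
\item[(a)] If $w\in N$ and $f,f+w\in\K$, then $\Psi(f+w)=\Psi(f)+q\cdot w$.
\item[(b)] For any box $Q=\prod_i[a_i,b_i]$ with $a_i\le b_i$, every vertex $g$ of $(f+N)\cap Q$ has $a_i<g_i<b_i$ for at most $r-1$ indices $i$.
\item[(c)] If $G$ is convex on $\K$ and $G-\Psi\le\eta$ on all $(r-1)$-dimensional faces of $\K$, then $G-\Psi\le\eta$ on $\K$.
\item[(d)] Every fiber has at most $3^m$ vertices. Call their average the \emph{center} of the fiber. All centers lie in a union of at most $C_m$ affine subspaces of dimension at most $r-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $q$ be one of the slopes $q_a$ of $\Psi$. The differences $q_a-q$ lie in the span of the slopes and are orthogonal to $\mathbf 1$, whereas $q$ is not. They therefore span at most $r-1$ dimensions. Any $N$ of codimension $r-1$ orthogonal to all of them satisfies (a).

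For (b), let $J=\{i:a_i<g_i<b_i\}$. If a nonzero $w\in N$ were supported on $J$, then $g\pm tw$ would be feasible for small $t$, and $g$ would not be a vertex. So $\mathbb R^J\cap N=\{0\}$, which gives $|J|\le r-1$. For (c), the function $G-\Psi$ is convex on each fiber by (a), and the vertices of the fiber lie on $(r-1)$-dimensional faces of $\K$ by (b).

For (d), write $[f]$ for the class of $f$ in $\mathbb R^m/N$. Consider the faces $F$ of $\K$ whose direction space meets $N$ only in zero. For each of them, fix an affine map $A_F:\mathbb R^m/N\to\mathbb R^m$ with $A_F[g]=g$ for $g\in F$. By the proof of (b), the smallest face $F$ containing a vertex $g$ of the fiber through $f$ is of this kind, and $g=A_F[f]$. Distinct vertices thus have distinct smallest faces, and $\K$ has $3^m$ faces. The center is $|\mathcal G|^{-1}\sum_{F\in\mathcal G}A_F[f]$ for some set $\mathcal G$ of faces. There are at most $2^{3^m}$ such sets, and each defines an affine map on a space of dimension $r-1$.
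\end{proof}

For each $r$ and $\Psi\in\mathcal C_r$ we fix one pair $(N,q)$ and one family of affine subspaces as in (d). Their nonempty intersections with $\K$ are the \emph{central sections} of $\Psi$.

We next define the sets that the policy searches. Let $T\ge4$, $L=1+3\log T$ and $\rho\in(0,1]$. Put $t_l=\frac12(1+\rho)^{-l}$, let $I\ge1$ be the first index with $t_I\le1/T$, and set
\[
\Gamma_\rho=\{0,1\}\cup\{t_l,\,1-t_l:0\le l\le I\}.
\]
Since $\log(1+\rho)\ge\rho/2$, this grid has $O(L/\rho)$ points. A \emph{slice} is a set
\[
F=\{f\in\K:f_i=\gamma_i\text{ for all }i\notin J\},
\]
and $J$ is its set of free coordinates. Let $\mathcal S(k,j,\rho)$ consist of the slices with $|J|=k$, all $\gamma_i\in\Gamma_\rho$, and at most $j$ of the $\gamma_i$ fractional. This family does not depend on the instance, and
\begin{equation}\label{eq:slices}
|\mathcal S(k,j,\rho)|\le C_m(L/\rho)^j .
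\end{equation}

\begin{lemma}[Rounding with two ranks]\label{lem:round}
Let $2\le r\le s\le m$ and $\alpha,\rho\in(0,1]$. Some slice in $\mathcal S(r-1,s-r,\rho)$ contains a contract $g$ with
\[
u_\alpha(g)\ge u^\star-\frac{4\sigma_s+4\rho\sigma_r+2/T}{\alpha}.
\]
\end{lemma}

\begin{proof}
Consider any model $\Psi$ with pair $(N,q)$, and put $E=\Phi-\Psi$. Let $w\in N$ and $h,h+w\in\K$. Since $(h+w)^\alpha=h^\alpha+(1-\alpha)w$, Lemma~\ref{lem:fiber}(a) gives
\begin{equation}\label{eq:move}
u_\alpha(h+w)-u_\alpha(h)=-q\cdot w+
\frac{[E(h^\alpha+(1-\alpha)w)-E(h^\alpha)]-[E(h+w)-E(h)]}{\alpha}.
\end{equation}
Now fix $f\in\K$, $\Psi'\in\mathcal C_s$ and $\Psi\in\mathcal C_r$. Let $(N',q')$ and $(N,q)$ be their pairs, and put $e'=\|\Phi-\Psi'\|_\infty$ and $e=\|\Phi-\Psi\|_\infty$.

\emph{Moving to a face.} Let $f'$ be a vertex of $(f+N')\cap\K$ at which the inner product with $q'$ is smallest. It has at most $s-1$ fractional payments by Lemma~\ref{lem:fiber}(b). By~\eqref{eq:move} for $\Psi'$ and by~\eqref{eq:secant}, we have $u_\alpha(f')\ge u(f)-4e'/\alpha$. Replace each payment of $f'$ below $t_I$ by $0$ and each payment above $1-t_I$ by $1$. The resulting contract $h$ has at most $s-1$ fractional payments, and $u_\alpha(h)\ge u_\alpha(f')-2/(T\alpha)$.

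\emph{Moving to a slice.} If $h_i\in\{0,1\}$, let $Q_i=\{h_i\}$. Otherwise let $Q_i$ be an interval of the form $[t_{l+1},t_l]$ or $[1-t_l,1-t_{l+1}]$, with $0\le l<I$, that contains $h_i$. Its length is $\rho t_{l+1}\le\rho\min\{h_i,1-h_i\}$. Let $g=h+w$ be a vertex of $(h+N)\cap\prod_iQ_i$ at which the inner product with $q$ is smallest. Then
\[
q\cdot w\le0,\qquad h\pm w/\rho\in\K .
\]
The contract $g$ has at most $s-1$ fractional payments. By Lemma~\ref{lem:fiber}(b), at most $r-1$ of them are outside $\Gamma_\rho$. Choose $r-1$ free coordinates by taking these first, then other fractional coordinates, and then arbitrary ones. This exhibits $g$ as a member of a slice in $\mathcal S(r-1,s-r,\rho)$.

\emph{Bounding the second move.} The function $\varphi(t)=(\Phi-\Psi)(h+tw)$ is convex on $[-1/\rho,1/\rho]$ and satisfies $|\varphi|\le e$. Therefore
\[
-2\rho e\le\rho\big(\varphi(0)-\varphi(-1/\rho)\big)\le\varphi(1)-\varphi(0)\le\rho\big(\varphi(1/\rho)-\varphi(0)\big)\le2\rho e .
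\]
The same argument applies to $h^\alpha$ and $(1-\alpha)w$, because $h^\alpha\pm(1-\alpha)w/\rho=(h\pm w/\rho)^\alpha\in\K$. Both brackets in~\eqref{eq:move} are thus at most $2\rho e$ in absolute value, and $u_\alpha(g)\ge u_\alpha(h)-4\rho e/\alpha$.

The continuous function $u_\alpha$ attains its maximum on the union of the finitely many slices. We have shown that this maximum is at least $u(f)-(4e'+4\rho e+2/T)/\alpha$. Optimizing over $f$, $\Psi'$ and $\Psi$ completes the proof.
\end{proof}

The factor $\rho$ in front of $\sigma_r$ is what makes adaptation possible. A rough fit at the lower rank $r$ can be compensated by refining the grid in only $s-r$ coordinates.

\section{The Rank-Adaptive Algorithm}\label{sec:algorithm}

The policy first chooses a rank by testing and then allocates the remaining rounds among simulators. Its scales are
\begin{equation}\label{eq:scales}
L=1+3\log T,\qquad \tau=T/L^2,\qquad \eps_r=\tau^{-1/(r+1)},\qquad\text{so that}\quad L^2\eps_r^{-r}=T\eps_r .
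\end{equation}
If $\tau<2^{m+1}$, the policy posts the zero contract throughout. In that case $\eps_r\ge c_m$, and Theorem~\ref{thm:main} follows from $\Reg_T\le2T$. From now on we assume $\tau\ge2^{m+1}$, so that $T\ge8$ and $\eps_2\le\cdots\le\eps_m\le1/2$.

The surplus is not observed, but it can be recovered by integrating outcomes along segments. A \emph{$k$-section} is a nonempty intersection of $\K$ with an affine subspace of dimension at most $k$.

\begin{lemma}[Surplus estimation]\label{lem:estimate}
Let $H$ be a $k$-section with $1\le k\le m$, and let $\eta\in(0,1]$. There is a list of at most $C_mL\eta^{-(k+1)}$ contracts, depending only on $H$, $\eta$ and $L$, whose outcomes determine a function $\widehat\Phi_H$ such that $\sup_H|\widehat\Phi_H-\Phi|\le\eta$ with probability at least $1-C_m\eta^{-(k-1)}e^{-L}$.
\end{lemma}

Appendix~\ref{app:test} gives the list and the proof. The models in $\mathcal C_r$ with $\|\Psi\|_\infty\le2$ are $1$-Lipschitz, so they form a totally bounded set in the uniform norm. Fix a finite ordered $(\eps_r/2)$-net $\mathcal M_r$ within this set.

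\begin{algo}[Test of rank $r$]\label{alg:test}\leavevmode
\begin{enumerate}
\item Apply Lemma~\ref{lem:estimate} with $\eta=\eps_r$ to each $(r-1)$-dimensional face $H$ of $\K$.
\item Let $\Psi$ be the first member of $\mathcal M_r$ with $\sup_H|\Psi-\widehat\Phi_H|\le2\eps_r$ on all these faces. Reject if there is none.
\item Apply Lemma~\ref{lem:estimate} with $\eta=\eps_r$ to each central section $H$ of $\Psi$. Accept if $\sup_H|\Psi-\widehat\Phi_H|\le6\eps_r$ on all these sections, and reject otherwise.
\end{enumerate}
\end{algo}

The faces certify an upper bound on $\Phi-\Psi$, and the central sections certify a lower bound. The fitted model is discarded after the test.

A simulator is specified by a slice $F$ with free coordinates $J$, a scale $\alpha\in(0,1/2]$, and a target $z$ in the grid $\mathcal Z_{J,\alpha}=(\alpha\mathbb Z\cap[0,2])^J$. Its update is that of \citet{ai2026}, restricted to $J$. Their analysis needs the value vector to lie in the simulator's domain, which fails for a slice. We compensate by moving each posted contract toward $v$.

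\begin{algo}[Simulator $(F,\alpha,z)$]\label{alg:sim}
Start from the point $x_1\in F$ whose free coordinates are zero. On call $n$:
\begin{enumerate}
\item Post $f_n=(1-2\alpha)x_n+2\alpha v$, observe $X_n$, and record $Y_n=X_n\cdot(v-f_n)$.
\item Keep the coordinates outside $J$ fixed and, with $\Pi$ denoting Euclidean projection, set
\[
x_{n+1,J}=\Pi_{[0,1]^J}\Big(x_{n,J}-\tfrac1n\big(x_{n,J}+X_{n,J}-z\big)\Big).
\]
\end{enumerate}
\end{algo}

For $r\le s\le m$, put $\rho_{r,s}=\min\{1,\eps_s^2/\eps_r\}$. Let $\mathcal A_r$ be the set of simulators $(F,\alpha,z)$ such that, for some $s\in\{r,\ldots,m\}$,
\[
F\in\mathcal S(r-1,s-r,\rho_{r,s}),\qquad
\alpha\in\{\eps_s,2\eps_s,4\eps_s,\ldots\}\cap(0,\tfrac12],\qquad
z\in\mathcal Z_{J,\alpha}.
\]
We write $\alpha_i$ for the scale of simulator $i$.

\begin{algo}[Rank-adaptive policy]\label{alg:master}
Run the following steps until the horizon ends.
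\begin{enumerate}
\item Run Algorithm~\ref{alg:test} for $r=2,\ldots,m-1$ in order, stopping at the first acceptance. Let $\hat r$ be the accepted rank, or $\hat r=m$ if there is none.
\item (Master.) In each remaining round, call the simulator $i\in\mathcal A_{\hat r}$ with the largest index, breaking ties in a fixed order. The index is $+\infty$ before the first call. After $n\ge1$ calls it is
\[
\frac1n\sum_{l=1}^nY^i_l+\frac{4mL}{\alpha_in}-\alpha_i .
\]
\end{enumerate}
\end{algo}

The penalty $-\alpha_i$ limits the exploration cost of simulator $i$ to order $L/\alpha_i$, whatever the horizon. Simulators meant for higher ranks are more numerous, but each is cheaper because its scale is larger.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We need four lemmas. The first describes the tests, the next two analyze the simulators and the master, and the last adds up the exploration costs.

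\begin{lemma}[Outcome of the tests]\label{lem:test}
The test of rank $r$ uses at most $C_mT\eps_r$ rounds. With probability at least $1-C_mT^{-2}$, every test that is run satisfies the following: acceptance of $r$ implies $\sigma_r\le C_m\eps_r$, and rejection of $r$ implies $\sigma_r\ge\eps_r/2$.
\end{lemma}

\begin{lemma}[Prefix bound on a slice]\label{lem:prefix}
For every slice $F$, scale $\alpha\in(0,1/2]$ and contract $g\in F$, there is a target $z\in\mathcal Z_{J,\alpha}$ with the following property. With probability at least $1-e^{-L}$, simulator $(F,\alpha,z)$ satisfies
\[
\sum_{n=1}^\ell\big(u_\alpha(g)-u(f_n)\big)\le2m\alpha\ell+\frac{3mL}{\alpha}\qquad\text{for all }1\le\ell\le T .
\]
\end{lemma}

\begin{lemma}[Regret of the master]\label{lem:master}
Run the master for $T'\le T$ rounds on a finite set $\mathcal A$ of simulators that contains $(F,\alpha,z)$ for all $z\in\mathcal Z_{J,\alpha}$. For every $g\in F$,
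\[
\E\sum_{t=1}^{T'}\big(u_\alpha(g)-u(f_t)\big)\le3m\alpha T+7mL\sum_{i\in\mathcal A}\frac1{\alpha_i}.
\]
\end{lemma}

These three lemmas are proved in Appendices~\ref{app:test}--\ref{app:master}.

\begin{lemma}[Cost of covering all higher ranks]\label{lem:cost}
For $2\le r\le m$, we have $L\sum_{i\in\mathcal A_r}\alpha_i^{-1}\le C_mT\eps_r$.
\end{lemma}

\begin{proof}
Fix $s=r+j$. Each slice and scale contributes at most $(3/\alpha)^{r-1}$ targets, and the sum of $\alpha^{-r}$ over the scales is at most $2\eps_s^{-r}$. By~\eqref{eq:slices}, the contribution of $s$ is at most $C_mL^{j+1}\rho_{r,s}^{-j}\eps_s^{-r}$. The identities
\[
\frac r{s+1}-\frac r{r+1}=-\frac{rj}{(r+1)(s+1)},\qquad
\frac{r+2j}{s+1}-\frac{r+j}{r+1}=-\frac{j(j-1)}{(r+1)(s+1)}
\]
correspond to the two cases in the definition of $\rho_{r,s}$, and they give
\[
\rho_{r,s}^{-j}\,\eps_s^{-r}=\eps_r^{-r}\;\tau^{-\frac{\min\{rj,\;j(j-1)\}}{(r+1)(s+1)}} .
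\]
For $j\in\{0,1\}$, the power of $\tau$ equals one and $L^{j+1}\le L^2$. For $j\ge2$, it is at most $\tau^{-1/(m+1)^2}$, and $L^{j-1}\tau^{-1/(m+1)^2}\le C_m$. In both cases the contribution is at most $C_mL^2\eps_r^{-r}=C_mT\eps_r$. Summing over $s$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix an instance and $r\in\{2,\ldots,m\}$, and put $\delta=\max\{\eps_r,\sqrt{2\sigma_r}\}$. Since $L\le5\log T$, it suffices to show that $\Reg_T\le C_mT\delta$. We may assume $\delta\le1/4$. Note that $1/T\le\eps_r^2\le\delta^2$.

If the horizon ends during the tests, continue them hypothetically, so that $\hat r$ is always defined. The master then has no rounds. The failure event of Lemma~\ref{lem:test} contributes at most $C_m/T$ to the regret. Condition on a history of the tests outside that event.

We first show that $\eps_{\hat r}\le\delta$. This is clear if $\hat r\le r$. Otherwise rank $\hat r-1\ge r$ was rejected, and
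\[
2\sigma_r\ge2\sigma_{\hat r-1}\ge\eps_{\hat r-1}=\tau^{-1/\hat r}\ge\tau^{-2/(\hat r+1)}=\eps_{\hat r}^2 .
\]
Only ranks up to $\hat r$ are tested. The tests therefore last at most $C_mT\delta$ rounds, each of which costs at most $2$.

Next let $s=\max\{r,\hat r\}$, so that $\eps_s\le\delta$ and $\sigma_s\le\sigma_r\le\delta^2$. We have $\sigma_{\hat r}\le C_m\eps_{\hat r}$, either because $\hat r$ was accepted or because $\sigma_m=0$. Hence
\[
\rho_{\hat r,s}\,\sigma_{\hat r}\le C_m\eps_s^2\le C_m\delta^2 .
\]
Choose $\alpha\in\{\eps_s,2\eps_s,\ldots\}$ with $\delta\le\alpha<2\delta$, so that $\alpha\le1/2$. Lemma~\ref{lem:round}, applied with ranks $\hat r$ and $s$, gives a slice $F\in\mathcal S(\hat r-1,s-\hat r,\rho_{\hat r,s})$ and a contract $g\in F$ with
\[
u_\alpha(g)\ge u^\star-C_m\delta^2/\alpha\ge u^\star-C_m\delta .
\]
All simulators $(F,\alpha,z)$ belong to $\mathcal A_{\hat r}$. By Lemmas~\ref{lem:master} and~\ref{lem:cost}, the conditional expected regret in the master's rounds is at most
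\[
C_mT\delta+3m\alpha T+C_mT\eps_{\hat r}\le C_mT\delta .
\]
Adding the two stages and averaging over the history of the tests proves the theorem.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

Theorems~\ref{thm:lower} and~\ref{thm:noadapt} come from one family of instances. As in \citet{ai2026}, the baseline profit is constant on a large set, and each alternative discounts a single action. We use a continuum of actions and make two further changes. Each outcome receives a weight $\omega_i$, so that small weights give instances close to low rank. Also, the zero contract is made slightly better than the rest of the baseline, so that looking for the discounted action is costly.

\begin{lemma}[Weighted hard family]\label{lem:hard}
Let $v=(1,\ldots,1,0)$, $1\le d\le m-1$ and $0<\eps\le1/48$. Let $\omega_1=1$ and $\omega_2,\ldots,\omega_d\in(0,1]$, and put $M=\prod_{i\le d}\sqrt{\omega_i}/(12\eps)^d$. There are single-type instances $I_0$ and $I_b$, $b\in\mathcal B$, and a set $\mathcal R\subseteq\K$ with the following properties.
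\begin{enumerate}
\item[(a)] Under every action, outcome $i\le d$ has probability at most $\omega_i/(2d)$, and outcomes $d<i<m$ have probability zero.
\item[(b)] In $I_0$ the zero contract is optimal, and each contract in $\mathcal R$ loses at least $\eps/(32d)$ relative to it.
\item[(c)] If a policy posts contracts in $\mathcal R$ at most $M/(48\eps^2)$ times in expectation under $I_0$, then its regret on some $I_b$ is at least $T\eps/(64d)$.
\end{enumerate}
\end{lemma}

The construction and its proof are in Appendix~\ref{app:lower}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For given $d$ and weights, take
\[
\eps=\frac1{48}\Big(T^{-1}\prod_{i\le d}\sqrt{\omega_i}\Big)^{1/(d+2)} .
\]
Then $M/(48\eps^2)\ge(48\eps)^{-(d+2)}\prod_i\sqrt{\omega_i}=T$. So Lemma~\ref{lem:hard}(c) applies to every policy and gives regret at least $T\eps/(64d)$.

For the first claim, use $d=r-1$ and unit weights. Only $r$ outcomes occur, so the rank is at most $r$, and $48T\eps=T^{r/(r+1)}$.

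For the second claim, use $d=m-1$, with $\omega_i=1$ for $i<r$ and $\omega_i=\sigma$ for $r\le i<m$. By Lemma~\ref{lem:hard}(a), moving the mass of outcomes $r,\ldots,m-1$ to outcome $m$ changes any law by at most $\sigma$ in $\ell_1$. The modified laws are supported on $r$ fixed outcomes, so $\sigma_r\le\sigma$ by~\eqref{eq:width}. Finally,
\[
48T\eps=T^{\frac m{m+1}}\sigma^{\frac{m-r}{2(m+1)}}=T^{\frac r{r+1}}\Big(\sigma T^{\frac2{r+1}}\Big)^{\frac{m-r}{2(m+1)}}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noadapt}]
Use $d=m-1$, unit weights and $\eps=(1536\,mB)^{-1/m}/48$. By the hypothesis and Lemma~\ref{lem:hard}(b), the expected number of visits to $\mathcal R$ under $I_0$ is at most $32dB/\eps$. Our choice of $\eps$ makes this at most $(12\eps)^{-(m-1)}/(48\eps^2)$. Lemma~\ref{lem:hard}(c) then gives regret at least $T\eps/(64d)=c_mTB^{-1/m}$.
\end{proof}

\section{Conclusion}

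The minimax exponent for learning bounded contracts is $r/(r+1)$ on instances of response rank at most $r$, and one policy attains it for every $2\le r\le m$. Recording additional outcomes therefore worsens this guarantee's exponent only when it reveals additional directions in which agents can act. The principal need not decide beforehand which distinctions are informative.

Three questions remain. We do not know the best dependence of the constant on $m$, or whether the logarithmic factor is necessary for adaptation. Also, our bounds locate the threshold $\sigma_r\asymp T^{-2/(r+1)}$ but do not in general determine the minimax rate above it.

\appendix

\section{A Concentration Lemma}\label{app:conc}

\begin{lemma}\label{lem:conc}
Let $(Z_n)$ be adapted to $(\mathcal F_n)$ with $|Z_n|\le b_n$, where $b_n$ is bounded and $\mathcal F_{n-1}$-measurable. For each $\lambda>0$, with probability at least $1-e^{-L}$,
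\[
\sum_{n=1}^\ell\big(Z_n-\E[Z_n\mid\mathcal F_{n-1}]\big)\le\frac\lambda2\sum_{n=1}^\ell b_n^2+\frac L\lambda\qquad\text{for all }\ell .
\]
\end{lemma}

\begin{proof}
Let $S_\ell$ be the left-hand side. By Hoeffding's lemma, $\exp(\lambda S_\ell-\frac{\lambda^2}2\sum_{n\le\ell}b_n^2)$ is a nonnegative supermartingale that starts at one. By Ville's inequality, it ever exceeds $e^L$ with probability at most $e^{-L}$.
\end{proof}

\section{Proofs for the Rank Test}\label{app:test}

\begin{proof}[Proof of Lemma~\ref{lem:estimate}]
Let $n=\lceil32L/\eta^2\rceil$. To \emph{sweep} a segment $[a,b]\subseteq\K$, put $y_t=a+(t/n)(b-a)$ and post $y_1,\ldots,y_n$ once each. With $\mu_t=P(y_t)\cdot(b-a)\in[-1,1]$, inequality~\eqref{eq:subgrad} gives
\[
\mu_{t-1}/n\le\Phi(y_t)-\Phi(y_{t-1})\le\mu_t/n .
\]
After summing over $t\le\ell$, the two outer sums differ by $(\mu_\ell-\mu_0)/n\le2/n$. Apply Lemma~\ref{lem:conc} to $\pm X_t\cdot(b-a)$ with $b_t=1$ and $\lambda=\sqrt{2L/n}$. With probability at least $1-2e^{-L}$, we obtain
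\begin{equation}\label{eq:sweep}
\Big|\frac1n\sum_{t\le\ell}X_t\cdot(b-a)-\big(\Phi(y_\ell)-\Phi(a)\big)\Big|\le\frac2n+\sqrt{\frac{2L}n}\le\frac2n+\frac\eta4
\qquad(\ell\le n).
\end{equation}

Fix $o\in H$. If $H=\{o\}$, let $\mathcal Y=\{o\}$. Otherwise the relative boundary of the polytope $H$ consists of at most $2m$ facets, each of dimension at most $k-1$ and diameter at most $\sqrt m$. Let $\mathcal Y$ be an $(\eta/3)$-net of this boundary in $\ell_\infty$ with $|\mathcal Y|\le C_m\eta^{-(k-1)}$. Every point of $H$ lies on a segment from $o$ to the relative boundary. It is therefore within $\eta/3$ of a segment $[o,y]$ with $y\in\mathcal Y$.

Sweep $[0,o]$ and all the segments $[o,y]$, which takes $n(1+|\mathcal Y|)\le C_mL\eta^{-(k+1)}$ rounds. Since $\Phi(0)=0$, adding two estimates of the form~\eqref{eq:sweep} gives $\Phi$ at each swept point of $[o,y]$ with error at most $4/n+\eta/2$. Define $\widehat\Phi_H(f)$ as the estimate at a nearest such point. By the Lipschitz property of $\Phi$, the total error is at most $5/n+\eta/2+\eta/3\le\eta$. A union bound over the sweeps gives the stated probability.
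\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
Write $\eta=\eps_r$. The test applies Lemma~\ref{lem:estimate} at most $C_m$ times with $k=r-1$. It thus uses at most $C_mL\eps_r^{-r}\le C_mT\eps_r$ rounds. Each application uses fresh rounds, and given the past it fails with probability at most $C_m\eps_r^{-(r-2)}e^{-L}\le C_mT^{-2}$. We work on the event that all applications in all tests succeed.

Suppose that $r$ is accepted with model $\Psi$, and let $E=\Phi-\Psi$. Then $E\le3\eta$ on the $(r-1)$-dimensional faces, and hence on $\K$ by Lemma~\ref{lem:fiber}(c). Also $E\ge-7\eta$ at the center of every fiber. Take $f\in\K$, let $g_1,\ldots,g_\nu$ be the vertices of its fiber, and let $\bar g$ be the center. If $\nu=1$, then $f=\bar g$ and $E(f)\ge-7\eta$. Otherwise write $f=\sum_i\lambda_ig_i$ as a convex combination. The point $f'=\sum_i\frac{1-\lambda_i}{\nu-1}g_i$ belongs to the fiber, and $\nu\bar g=f+(\nu-1)f'$. Convexity of $E$ on the fiber gives
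\[
E(f)\ge\nu E(\bar g)-(\nu-1)E(f')\ge-10\nu\eta .
\]
Therefore $\sigma_r\le\|E\|_\infty\le10\cdot3^m\eta$.

Now suppose that $\sigma_r<\eta/2$. We show that $r$ is accepted. Since $0\le\Phi\le1$, some $\Psi^\star\in\mathcal M_r$ satisfies $\|\Phi-\Psi^\star\|_\infty\le\eta$. It meets the condition in step~2, so that step selects a model $\Psi$. On the $(r-1)$-dimensional faces we then have $|\Psi-\Psi^\star|\le4\eta$. Apply Lemma~\ref{lem:fiber}(c) to the model $\Psi$ with $G=\Psi^\star$, and to the model $\Psi^\star$ with $G=\Psi$. This gives $\|\Psi-\Psi^\star\|_\infty\le4\eta$. Hence $\|\Psi-\Phi\|_\infty\le5\eta$, and step~3 accepts.
\end{proof}

\section{Proof of the Prefix Bound}\label{app:prefix}

\begin{proof}[Proof of Lemma~\ref{lem:prefix}]
Put $p^\star=P(g^\alpha)$, $p_n=P(f_n)$, $d_n=x_n-g$ and $\beta=\alpha/(1-\alpha)\in[\alpha,1]$. The vector $d_n$ is supported on $J$, and we identify it with its restriction to $J$ when needed. Let
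\[
z^\star=g_J+(1-\beta)p^\star_J\in[0,2]^J ,
\]
and choose $z\in\mathcal Z_{J,\alpha}$ with $\|z-z^\star\|_\infty\le\alpha$.

We first bound the loss of one call. Since $f_n-g^\alpha=(1-\alpha)d_n+\alpha(v-x_n)$, monotonicity of $P$ gives
\[
(p_n-p^\star)\cdot(v-x_n)\ge-\beta^{-1}(p_n-p^\star)\cdot d_n .
\]
By~\eqref{eq:secant}, $p^\star\cdot(v-x_n)\ge u_\alpha(g)-p^\star\cdot d_n$. Moreover, $u(f_n)=(1-2\alpha)\,p_n\cdot(v-x_n)\ge p_n\cdot(v-x_n)-2\alpha$. Together these yield
\begin{equation}\label{eq:onecall}
u_\alpha(g)-u(f_n)\le2\alpha+\beta^{-1}\big(p_n-(1-\beta)p^\star\big)\cdot d_n .
\end{equation}
With the update direction $h_n=x_{n,J}+X_{n,J}-z$, we can write
\begin{equation}\label{eq:split}
\big(p_n-(1-\beta)p^\star\big)\cdot d_n=h_n\cdot d_n+(p_n-X_n)\cdot d_n+(z-z^\star)\cdot d_n-\|d_n\|_2^2 .
\end{equation}

Let $D_\ell=\sum_{n\le\ell}\|d_n\|_2^2$. We bound the sums of the first three terms in turn. The projection is nonexpansive and $\|h_n\|_2^2\le4m$, so
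$h_n\cdot d_n\le\frac n2(\|d_n\|_2^2-\|d_{n+1}\|_2^2)+2m/n$. Summation gives
\[
\sum_{n\le\ell}h_n\cdot d_n\le\tfrac12D_\ell+2mL .
\]
Apply Lemma~\ref{lem:conc} with $Z_n=-X_n\cdot d_n$, $b_n=\|d_n\|_2$ and $\lambda=1/2$. With probability at least $1-e^{-L}$,
\[
\sum_{n\le\ell}(p_n-X_n)\cdot d_n\le\tfrac14D_\ell+2L\qquad\text{for all }\ell .
\]
Finally, $(z-z^\star)\cdot d_n\le\frac14\|d_n\|_2^2+m\alpha^2$.

The multiples of $D_\ell$ cancel against the last term of~\eqref{eq:split}. The sum of~\eqref{eq:split} over $n\le\ell$ is therefore at most $m\alpha^2\ell+(2m+2)L$. Substituting into~\eqref{eq:onecall} and using $\beta\ge\alpha$ bounds the total loss by $(m+2)\alpha\ell+(2m+2)L/\alpha$. The lemma follows because $m\ge2$.
\end{proof}

\section{Proof of the Bound for the Master}\label{app:master}

\begin{proof}[Proof of Lemma~\ref{lem:master}]
A simulator changes only when it is called. We may therefore generate $T$ calls of each simulator independently in advance and let the master reveal them. Write $f^i_l$ for the contract on call $l$ of simulator $i$. Let $i^\circ=(F,\alpha,z)$ be the simulator that Lemma~\ref{lem:prefix} provides for $g$.

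Apply Lemma~\ref{lem:conc} to $\pm Y^i_l$ with $b_l=1$ and $\lambda=\alpha_i$. Outside an event of probability at most $(2|\mathcal A|+1)e^{-L}$, the prefix bound holds for $i^\circ$ and
\begin{equation}\label{eq:rewards}
\Big|\sum_{l\le n}\big(Y^i_l-u(f^i_l)\big)\Big|\le\frac{\alpha_in}2+\frac L{\alpha_i}\qquad(i\in\mathcal A,\ n\le T).
\end{equation}
Assume that these bounds hold, and put $\mu=u_\alpha(g)-3m\alpha\le1$. After $n\ge1$ calls, the index of $i^\circ$ is at least
\[
u_\alpha(g)-\big(2m+\tfrac32\big)\alpha+\frac{(4m-3m-1)L}{\alpha n}\ge\mu .
\]
Hence every simulator has index at least $\mu$ whenever it is called.

Suppose that simulator $i$ is called $n+1$ times in total. If $n\ge1$, its index before the last call and~\eqref{eq:rewards} give
\[
n\mu\le\sum_{l\le n}Y^i_l+\frac{4mL}{\alpha_i}-\alpha_in\le\sum_{l\le n}u(f^i_l)+\frac{5mL}{\alpha_i}.
\]
The last call adds at most $2\le mL/\alpha_i$ to the shortfall from $\mu$, and this also covers $n=0$. Summing over the simulators gives
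\[
\sum_{t\le T'}\big(\mu-u(f_t)\big)\le6mL\sum_{i\in\mathcal A}\alpha_i^{-1}.
\]
The exceptional event adds at most $2T(2|\mathcal A|+1)e^{-L}\le|\mathcal A|\le mL\sum_i\alpha_i^{-1}$ in expectation. Adding $3m\alpha T'$ proves the lemma.
\end{proof}

\section{Construction of the Hard Family}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:hard}]
\emph{Baseline.} Put $w_i=\omega_i/(4d)$, $W=\sum_{i\le d}w_i\le1/4$ and $\gamma=\eps/8$. The action set is $A=[\gamma,\frac12]\times[0,\frac12]^{d-1}$. Action $a$ has probabilities and cost
\[
p_i(a)=\frac{w_i}{1-a_i}\quad(i\le d),\qquad
p_m(a)=1-\sum_{i\le d}p_i(a)\ge\frac12,\qquad
c(a)=\sum_{i\le d}w_i\int_0^{a_i}\frac{t\,dt}{(1-t)^2},
\]
and the other outcomes never occur. All instances share these laws, which proves (a).

For a contract $f$, put $x_i=f_i-f_m\ge-f_m$. The agent's payoff is separable, and its derivative in $a_i$ is $w_i(x_i-a_i)/(1-a_i)^2$. The unique best response $a(f)$ in $I_0$ is therefore the coordinatewise projection of $(x_1,\ldots,x_d)$ onto $A$. The principal's utility is
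\[
u_0(f)=\sum_{i\le d}w_i\frac{1-x_i}{1-a_i(f)}-f_m .
\]
For $i\ge2$ the fraction is at most $1+f_m$. For $i=1$ it is at most $(1+f_m)/(1-\gamma)$, and it is at most $1$ if $a_1(f)>\gamma$. Writing $W'=W+w_1\gamma/(1-\gamma)<1$, we obtain
\begin{equation}\label{eq:baseline}
u_0(f)\le W'=u_0(0)\ \text{ for all }f,\qquad u_0(f)\le W\ \text{ if }a_1(f)>\gamma .
\end{equation}
Note that $w_1\eps/8\le W'-W\le w_1\eps/7$.

\emph{Alternatives.} Let $\mathcal B$ consist of the points $b\in[\frac14,\frac12]^d$ with $b_i\in\frac14+3\eps\omega_i^{-1/2}\mathbb Z$ for all $i$. Coordinate $i$ has at least $\max\{1,\sqrt{\omega_i}/(12\eps)\}$ possible values. Hence $|\mathcal B|\ge M$ and $|\mathcal B|\ge1/(12\eps)\ge4$. The regions
\[
\mathcal R_b=\Big\{f\in\K:\sum_{i\le d}\omega_i\big(a_i(f)-b_i\big)^2\le\eps^2\Big\}
\]
are disjoint, because distinct points of $\mathcal B$ are at weighted distance at least $3\eps$. Let $\mathcal R$ be their union. On $\mathcal R$ we have $a_1(f)\ge\frac14-\eps>\gamma$, so~\eqref{eq:baseline} proves (b).

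Instance $I_b$ lowers the cost of the single action $b$ by $\Delta=\eps^2/(8d)$ and breaks ties in favor of $b$. Costs stay nonnegative because $c(b)\ge w_1/32>\Delta$. In the baseline, action $b$ falls short of the best response by
\[
G_b(f)=\sum_{i\le d}w_i\int_{b_i}^{a_i(f)}\frac{x_i-t}{(1-t)^2}\,dt\ \ge\ \frac12\sum_{i\le d}w_i\big(a_i(f)-b_i\big)^2 .
\]
The inequality holds because $a_i(f)$ lies between $b_i$ and $x_i$. In $I_b$ the agent takes $b$ if $G_b(f)\le\Delta$, and takes $a(f)$ otherwise. Outside $\mathcal R_b$ we have $G_b(f)>\Delta$. There the two instances behave identically, and the principal's utility is at most $W'$.

Now take $f_1=b_1-\eps/3$, $f_i=b_i$ for $2\le i\le d$, and all other payments zero. Since $(1-t)^{-2}\le4$ for $t\le\frac12$, we have $G_b(f)\le2w_1(\eps/3)^2<\Delta$. This contract induces $b$ in $I_b$ and earns
\[
W+\frac{w_1\eps}{3(1-b_1)}\ge W+\frac{w_1\eps}3\ge W'+\frac{w_1\eps}8 .
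\]
So in $I_b$, every round spent outside $\mathcal R_b$ costs at least $w_1\eps/8=\eps/(32d)$.

\emph{Information.} Let $f\in\mathcal R_b$ and $a=a(f)$. We have $|p_i(a)-p_i(b)|\le4w_i|a_i-b_i|$ and $p_i(b)\ge w_i$ for $i\le d$. Bounding the Kullback--Leibler divergence by the $\chi^2$ divergence, and using the Cauchy--Schwarz inequality for outcome $m$, we get
\[
D_{\rm KL}\big(p(a)\,\|\,p(b)\big)\le(16+32W)\sum_{i\le d}w_i(a_i-b_i)^2\le6\eps^2 .
\]
Let $T_b$ be the number of rounds with $f_t\in\mathcal R_b$, and let $\mathbb P_0$ and $\mathbb P_b$ be the laws of the whole interaction. The chain rule for relative entropy \citep[Chapter~15]{lattimore2020} gives $D_{\rm KL}(\mathbb P_0\|\mathbb P_b)\le6\eps^2\,\E_0T_b$.

Choose $b$ to minimize $\E_0T_b$. The regions are disjoint and $|\mathcal B|\ge\max\{4,M\}$. Under the hypothesis of (c), it follows that $\E_0T_b\le\min\{T/4,\,1/(48\eps^2)\}$. The divergence is then at most $1/8$, and Pinsker's inequality bounds the total variation distance by $1/4$. Hence $\E_bT_b\le T/2$, and the regret on $I_b$ is at least $T\eps/(64d)$.
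\end{proof}

\end{document}
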